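# A sharp scaling law for the breakdown of local ℓ¹ equivalence in structured, highly overcomplete dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n\times m$ matrix has *local equivalence* at a support $I$ if $\ell^1$ minimization recovers every vector supported in $I$, whatever its signs. Tsaig and Donoho predicted heuristically that this property breaks down when $|I|$ is about a constant times $n/\log(m/n)$, and fitted different formulas to different ensembles.

We determine the constant for real matrices and random supports, as $m/n\to\infty$. Suppose that the correlations of each column with the others have asymptotically minimal mean square, have mean fourth power $O(n^{-2})$, and are uniformly $o(\log^{-3}(m/n))$. Then local equivalence holds at most supports of size $(1-o(1))\,n/(2\log(m/n))$. The matrix may be deterministic, and the signs may depend on the support.

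This is the level at which a Gaussian matrix ceases to recover a single vector. We prove that it is the exact first-order breakdown point in two cases: unit-norm tight frames obeying our conditions with $m/n\le n^{1/5}$, and the partial Hadamard and real partial Fourier ensembles throughout the range $\log^7m\ll n\ll m$. The proof uses entropy to split an adversarial sign pattern into a martingale, a uniformly small drift, and a sparse remainder.

*Keywords:* Basis pursuit; Local equivalence; Null space property; Tight frames; Partial Fourier ensemble; Partial Hadamard ensemble

## 1. Introduction

A simulation is a polite opponent. It draws a support at random and fills in the coefficients without looking at the dictionary. An adversary has worse manners: handed the same $k$ locations, it inspects all $2^k$ sign patterns and submits the worst. We show that, for a broad class of highly overcomplete dictionaries, this search gains nothing to first order.

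### 1.1. Three notions of equivalence

Let $\Phi$ be a real $n\times m$ matrix with overcompleteness $A=m/n>1$. Given $y=\Phi\alpha_0$, basis pursuit [2] solves

$$(P_1)\qquad \min\|\alpha\|_1\quad\text{subject to}\quad\Phi\alpha=y .$$

Tsaig and Donoho [1] distinguished three senses in which this can succeed. *Individual* equivalence means that a given $\alpha_0$ is the unique solution. *Local* equivalence at $I$ means that this holds for all $\alpha_0$ supported in $I$. *Global* equivalence means that it holds at all supports of a given size.

Local equivalence at $I$ holds exactly when

$$R(\Phi,I)=\max\Big\{\frac{\|\delta_I\|_1}{\|\delta_{I^c}\|_1}:\ \Phi\delta=0,\ \delta\ne0\Big\}$$

is less than one [3, Theorem 4.4].

**Definition 1.1.** Put the columns of $\Phi$ in uniformly random order. The *local equivalence breakdown point* $\mathrm{LEBP}(\Phi)$ is the least $k$ such that local equivalence fails at the first $k$ columns.

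When the columns are exchangeable, this agrees in law with the definition in [1]. For structured matrices it matches the random supports used in the experiments there.

### 1.2. Known breakdown results

The heuristic of [1] gave the approximate breakdown point $0.44\,n/\log(2A)$ for the uniform spherical ensemble (USE), and $0.65\,n/\log(1+10A)$ for the partial Fourier and Hadamard ensembles. Its authors proposed such scaling relations as a subject for theory.

For Gaussian matrices, Donoho and Tanner [4] showed that the individual threshold is asymptotic to $n/(2\log A)$ as $A\to\infty$. Gaussian comparison inequalities give bounds for the local threshold [5]. Both methods depend on the Gaussian law.

For structured matrices, most results concern individual equivalence. Candès, Romberg and Tao [6] reached sparsity $cn/\log m$ for a fixed signal and random Fourier rows. Tropp [7] reached that order for tight frames of coherence $O(n^{-1/2})$, with random supports and signs. Monajemi et al. [8] observed Gaussian thresholds in deterministic frames. Chen et al. [9] recently proved this universality under a fourth-moment condition, for fixed $A$ and random supports and signs.

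Less is known about local equivalence. The closest result is again due to Chen et al. [10]. For random rows of a bounded unitary matrix and fixed $A$, they obtain local equivalence at random supports of size $cn/\log(eA)$, with an unspecified constant $c$.

When $A$ grows, one can pass through global equivalence. For flat unitary matrices, $Ck\log(2em/k)\log(2k)$ random rows suffice [11], but the extra logarithm is unavoidable for Walsh–Hadamard matrices [12]. For deterministic dictionaries, Chrétien and Ho [13] obtain a null space inequality at most supports when the coherence is of order $k^{-5/2}$.

### 1.3. The scaling law

Write $G=\Phi^T\Phi$, $H=G-\mathrm{Id}$ and $\mu=\max_{i,j}|H_{ij}|$.

**Definition 1.2.** A sequence of real dictionaries with $A\to\infty$ is *evenly correlated* if, for a constant $B$ and uniformly in $j$,

$$\text{(C1)}\ \ \sum_iH_{ij}^2\le(1+o(1))\frac mn,\qquad \text{(C2)}\ \ \sum_iH_{ij}^4\le B\frac m{n^2},\qquad \text{(C3)}\ \ \mu\log^3A\to0 .$$

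For unit columns, (C1) says that the Welch bound on mean square correlation is asymptotically attained. For unit-norm tight frames with fixed $A$, (C2) is the condition of [9]. Condition (C3) follows from (C2) if $m\le n^{2-\varepsilon}$.

In the following theorems $\gamma>0$ is fixed, and $I$ is a uniformly random support, independent of $\Phi$, of size

$$k=(\gamma+o(1))\frac n{2\log A}.\tag{1.1}$$

**Theorem 1.** *For evenly correlated dictionaries, $R(\Phi,I)\le\sqrt\gamma+o_P(1)$. Consequently $\mathrm{LEBP}(\Phi)\ge(1-o_P(1))\,n/(2\log A)$.*

**Theorem 2.** *Suppose that the dictionaries are evenly correlated, have unit columns, and obey $\Phi\Phi^T=A\cdot\mathrm{Id}$ and $A\le n^{1/5}$. Then*

$$R(\Phi,I)\to_P\sqrt\gamma,\qquad \mathrm{LEBP}(\Phi)=(1+o_P(1))\frac n{2\log(m/n)}.\tag{1.2}$$

**Theorem 3.** *Let $U$ be a real orthogonal $m\times m$ matrix with $|U_{ij}|\le b/\sqrt m$, where $b$ is fixed. Let $\Phi$ consist of $n$ rows of $U$ chosen uniformly without replacement, with or without rescaling the columns to unit length. If $m/n\to\infty$ and $n/\log^7m\to\infty$, then (1.2) holds.*

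The assertions about LEBP follow from those about $R$ by taking $\gamma$ on either side of one. In Theorems 2 and 3 we also show that, for $\gamma>1$, a vector with independent random signs on $I$ is not recovered, with probability tending to one. Local and individual breakdown therefore coincide to first order.

### 1.4. Applications

Theorem 3 covers the Hadamard, sine–cosine Fourier and discrete cosine matrices. It allows $A$ to grow arbitrarily slowly, polynomially in $n$, or much faster. Any gap between these ensembles and the Gaussian one is of lower order.

Theorem 1 gives a performance guarantee that can be read from the Gram matrix, with no linear programs. It applies to all real unit-norm tight frames with $\mu=O(n^{-1/2})$ and $A\to\infty$, including equiangular tight frames and unions of mutually unbiased bases.

For example, let $n$ be a power of four, and take $A$ real Kerdock bases [14], including the identity and Walsh bases, with $1\ll A\le n^{1/5}$. The indicator of a subgroup of size $\sqrt n$ is $\sqrt n$-sparse in both of these bases, so global equivalence has failed by $k=\sqrt n$. By Theorem 2, local equivalence survives until $k\sim n/(2\log A)$.

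### 1.5. Contents

Section 2 describes the decomposition of an adversarial sign pattern, and Section 3 controls its remainder. Sections 4 and 5 prove Theorems 1 and 2. Section 6 and the Appendix treat random ensembles. Section 7 lists what remains open.

## 2. The decomposition

An adversary's signs carry at most one bit per nonzero, while a sparse random support carries many bits per nonzero. The signs therefore cannot make much of the support predictable, and on the unpredictable part they behave like a martingale.

Converting entropy into control of a drift is in the spirit of Föllmer's construction (see [15]). Charging an adaptive choice for its information content is familiar from [16].

### 2.1. Conventions

Constants may depend on fixed parameters, and inequalities are asserted for large $A$.

Since $G$ has rank at most $n$, we have $\|G\|_F^2\ge(\operatorname{tr}G)^2/n$, which gives $\mu^2\ge(1-o(1))/n$. Hence (C3) and (1.1) force $k\to\infty$.

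A uniform $k$-set can then be sandwiched, with probability tending to one, between Bernoulli sets of expected sizes $(1\pm\varepsilon)k$. As $R$ increases with $I$, we may assume that *each index belongs to $I$ independently with probability $p=k/m$.* Put

$$s^2=pA,\qquad\text{so that}\qquad s^2\log A\to\gamma/2 .$$

Let $\mathcal K=\{\delta:\Phi\delta=0,\ \|\delta\|_1\le1\}$. Every $\delta\in\mathcal K$ obeys

$$\delta=-H\delta,\qquad\|\delta\|_\infty\le\mu.\tag{2.1}$$

We also use the count

$$\#\{z\in\mathbf Z^m:\|z\|_1\le J\}\le\binom{2m+\lfloor J\rfloor}{\lfloor J\rfloor}\le(9m/J)^J,\qquad0<J\le m.\tag{2.2}$$

### 2.2. Form of the decomposition

A *strategy* is a pair $(x,\delta)$ of functions of $I$, where $x\in\{0,\pm1\}^m$ is supported in $I$ and $\delta\in\mathcal K$. Its *density* is $E\|x\|_1/k$.

Fix a strategy of density at most $\eta$, where $A^{-4}\le\eta\le1$, and a constant $K>1$. Set $\tau=\log^2A/(\eta k)$, so that $1\le m\tau\le A^6$. Round each entry of $\delta$ towards zero to a multiple of $\tau$. This gives

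$$\delta=q+r,\qquad\|q\|_1\le1,\qquad|r_j|\le\min(\tau,|\delta_j|).$$

By (2.2), the Shannon entropy of $q$ obeys

$$\operatorname{Ent}(q)\le\tau^{-1}\log(9m\tau)\le\eta k.\tag{2.3}$$

We reveal $q$ first, and then the entries of $x$ one at a time. Let $\mathcal F_i=\sigma(q,x_1,\dots,x_i)$ and $\pi_i=P(x_i\ne0\mid\mathcal F_{i-1})$. Define

$$x_i'=x_i1\{\pi_i\le Kp\},\qquad x''=x-x',\qquad d_i=E(x_i'\mid\mathcal F_{i-1}),\qquad M=x'-d,\qquad Z=HM .$$

The $M_i$ are martingale differences, and $\|d\|_\infty\le Kp$. By (2.1), $\langle M,\delta\rangle=-\langle Z,\delta\rangle$. Therefore

$$\langle x',\delta\rangle\le Kp+|\langle Z,q\rangle|+|\langle Z,r\rangle|.\tag{2.4}$$

Because $q$ is known in advance, $\langle Z,q\rangle$ is a single martingale sum. Because $r$ has small entries, $\langle Z,r\rangle$ tolerates nearly $n$ large coordinates of $Z$. These two facts will replace the usual $\log m$ by $\log(m/n)$.

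### 2.3. Size of the remainder

**Lemma 2.1.** *The strategy $(x'',\delta)$ has density at most $\eta\log(22/\eta)/\log(K/\eta)$.*

*Proof.* The event $x=v$ requires $\operatorname{supp}v\subset I$, so $P(x=v)\le p^{\|v\|_1}$. Thus

$$\operatorname{Ent}(x)\ge\log(1/p)\sum_iE\pi_i .$$

Given $\mathcal F_{i-1}$, the entropy of $x_i$ is at most $\pi_i\log(2e/\pi_i)$. The chain rule and (2.3) give

$$\operatorname{Ent}(x)\le\eta k+\sum_iE\,\pi_i\log(2e/\pi_i).$$

Combining these with $\sum_iE\pi_i\le\eta k$, we obtain

$$\sum_iE\,\pi_i\log\frac{\pi_i}{\eta p}\le\eta k\log\frac{2e^2}\eta .$$

The expression $\pi_i\log(\pi_i/(\eta p))$ is always at least $-\eta p/e$. When $\pi_i>Kp$ it is at least $\pi_i\log(K/\eta)$. Since $E\|x''\|_1=\sum_iE\,\pi_i1\{\pi_i>Kp\}$ and $2e^{2+1/e}<22$, the lemma follows. ∎

### 2.4. Size of the martingale

Put

$$V=\max_j\sum_i\pi_i1\{\pi_i\le Kp\}H_{ij}^2 .$$

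By (C1), we always have $V\le2Ks^2$.

Let $w$ be $q$ or a coordinate vector. Then $\langle Z,w\rangle=\sum_i(Hw)_iM_i$ is a martingale sum with increments at most $2\mu$ in size. Since $(Hw)_i^2\le\sum_j|w_j|H_{ij}^2$, its conditional variances add up to at most $V$. Freedman's inequality [17] gives

$$P(|\langle Z,w\rangle|>t,\ V\le v)\le2\exp\Big(-\frac{t^2}{2v+2\mu t}\Big).$$

Set $\theta_v=32(\sqrt{v\log A}+\mu\log A)$. For $t\ge\theta_v$, the right side is at most $2A^{-8t/\theta_v}$. If $v=O(s^2)$, then $\theta_v=O(1)$, and integration yields

$$E\big[(|\langle Z,w\rangle|-\theta_v)_+;\ V\le v\big]\le A^{-7}.\tag{2.5}$$

## 3. Behavior of sparse strategies

Let $\omega(\eta)$ be the supremum of $E\langle x,\delta\rangle$ over strategies of density at most $\eta$. It measures how much mass a null vector can place on a small, adversarially chosen part of $I$.

### 3.1. Very sparse strategies

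The next proof combines Maurey's empirical method [18] with a count of level sets, a combination also used in [19].

**Lemma 3.1.** $\omega(A^{-4})\to0$.

*Proof.* Let $t_0=A^4/m$. Entries with $|\delta_i|\le t_0$ contribute at most $t_0A^{-4}k=p$ to $E\langle x,\delta\rangle$. It remains to prove

$$E\sup_{\delta\in\mathcal K}\sum_{i\in I}|\delta_i|1\{|\delta_i|>t_0\}\to0.\tag{3.1}$$

Let $t$ run over those of $t_0,2t_0,4t_0,\dots$ that are less than $\mu$. For each $t$, put $D=mt\ge A^4$ and $J=\lceil D^{-1/6}/t\rceil$. Define

$$\mathcal N_t=\{Hz/J:\ z\in\mathbf Z^m,\ \|z\|_1\le J\}.$$

By (2.1), any $\delta\in\mathcal K$ is the mean of a random vector whose values are zero or signed columns of $H$. The average $y$ of $J$ independent copies lies in $\mathcal N_t$. Expanding fourth moments and using (C2),

$$E\|y-\delta\|_4^4\le\frac{48BA^2}{mJ^2}.$$

So some $y\in\mathcal N_t$ differs from $\delta$ by more than $t/4$ in at most

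$$\frac{CA^2}{mJ^2t^4}\le\frac{CD^{-1/6}}t=:e_t$$

coordinates. Here we used $A^2\le D^{1/2}$.

Let $T_y=\{i:|y_i|>3t/4\}$ and $X_t=\max_{y\in\mathcal N_t}(|I\cap T_y|-2p|T_y|)$. For every $\delta\in\mathcal K$, the approximation just found gives

$$\#\{i\in I:|\delta_i|>t\}\le2p\,\#\{i:|\delta_i|>t/2\}+X_t+3e_t .$$

Multiply by $2t$ and sum over $t$. The supremum in (3.1) is then at most $16p+2\sum_tt(X_t+3e_t)$.

For a fixed set $T$ we have $E\exp(|I\cap T|-2p|T|)\le1$. Hence $EX_t\le\log|\mathcal N_t|$, and (2.2) gives

$$t\,EX_t\le(D^{-1/6}+t)\log(9D^{7/6}).$$

Summing over $t$ bounds the left side of (3.1) by $O(p+A^{-2/3}\log A+\mu\log m)$. Finally, $\mu\log m\to0$. This follows from (C2) when $A\le m^{1/4}$, and from (C3) otherwise. ∎

### 3.2. Iterating the decomposition

**Lemma 3.2.** $\lim_{\eta\to0}\limsup_{A\to\infty}\omega(\eta)=0$.

*Proof.* Let $A^{-4}\le\eta\le1$, and decompose a strategy of density at most $\eta$ using $K=60$.

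By Markov's inequality, $\sum_i\pi_i\le\sqrt\eta\,k$ outside an event of probability at most $\sqrt\eta$. On that exceptional event we use $\langle x',\delta\rangle\le1$. Off it, Cauchy–Schwarz and (C2) give

$$V\le\big(\sqrt\eta\,k\cdot Kp\,BA^2/m\big)^{1/2}=\sqrt{KB}\,\eta^{1/4}s^2=:v,$$

and (2.4) gives

$$\langle x',\delta\rangle\le Kp+2\theta_v+(|\langle Z,q\rangle|-\theta_v)_++\tau\sum_j(|Z_j|-\theta_v)_+ .$$

Take expectations, using (2.5) and $m\tau\le A^6$. Put $\ell=\log(60/\eta)$. Since $60/22>e$, Lemma 2.1 shows that $x''$ has density at most $\eta(1-1/\ell)\le\eta e^{-1/\ell}$. Thus

$$\omega(\eta)\le\omega(\eta e^{-1/\ell})+C\big(\eta^{1/8}+\mu\log A+A^{-1}\big),$$

where $C$ does not depend on $\eta$.

Each application of this inequality increases $\ell^2$ by at least $2$. After $O(\log^2A)$ applications, the density is below $A^{-4}$. Therefore

$$\omega(\eta)\le\omega(A^{-4})+C\sum_{i\ge0}e^{-\sqrt{\ell^2+2i}/8}+O\big(\mu\log^3A+A^{-1}\log^2A\big).$$

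The first and last terms tend to zero by Lemma 3.1 and (C3). The series tends to zero as $\eta\to0$. ∎

## 4. The lower bound

We now prove Theorem 1. Fix $\theta>\sqrt\gamma$, and let $\delta=\delta(I)$ attain

$$\Delta=\max_{\delta\in\mathcal K}\big(\|\delta_I\|_1-\theta\|\delta_{I^c}\|_1\big)\ge0 .$$

When $\Delta<1$ we have $R(\Phi,I)\le(\theta+\Delta)/(1-\Delta)$. It therefore suffices to show that $E\Delta\to0$.

Let $x=\operatorname{sgn}\delta$ on $I$ and $x=0$ elsewhere. Decompose this strategy with $\eta=1$ and a large constant $K$. By Lemma 2.1, $x''$ has density at most $\beta=\log22/\log K$. Together with Section 2.4, this gives

$$E\langle x'',\delta\rangle\le\omega(\beta),\qquad E|\langle Z,q\rangle|\le\sqrt{2K}\,s\to0.\tag{4.1}$$

It remains to estimate $\langle Z,r\rangle$.

### 4.1. Few coordinates of $Z$ exceed $\theta$

The bound $V\le2Ks^2$ would lose the constant. We use the realized squares instead, since they do not depend on the signs:

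$$Q_j=\sum_i|x_i'|H_{ij}^2\le\sum_{i\in I}H_{ij}^2 .$$

Choose $0<\varepsilon\le1/4$ with $(1+\varepsilon)^2\gamma<\theta^2$. The last sum has independent terms bounded by $\mu^2$, and mean at most $(1+o(1))s^2$. Chernoff's bound and (C3) give

$$P(Q_j>(1+\varepsilon)s^2)\le\exp(-cs^2/\mu^2)\le A^{-2}.$$

For $|u|\le\varepsilon$ we have $\exp(u-(1+\varepsilon)u^2/2)\le1+u$. Apply this to $u=\lambda H_{ij}x_i'$, where $|\lambda|\mu\le\varepsilon$. Given $\mathcal F_{i-1}$, the mean of $1+u$ is at most $\exp(\lambda H_{ij}d_i)$. Successive conditioning gives

$$E\exp\big(\lambda Z_j-(1+\varepsilon)\lambda^2Q_j/2\big)\le1 .$$

The choices $\lambda=\pm\theta/((1+\varepsilon)^2s^2)$ are allowed by (C3). They yield, for some $c>0$,

$$P(|Z_j|>\theta)\le2\exp\Big(-\frac{\theta^2}{2(1+\varepsilon)^2s^2}\Big)+A^{-2}\le A^{-1-c}.$$

Now (2.5), with $v=2Ks^2$, shows that $E(|Z_j|-\theta)_+\le\theta_vA^{-1-c}+A^{-7}$. Here $m\tau=O(A\log^3A)$, so

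$$\tau\sum_jE(|Z_j|-\theta)_+\to0.\tag{4.2}$$

### 4.2. $Z$ is small on most of the support

Split $Z_j=\sum_iH_{ij}M_i$ into the parts with $i<j$, $i=j$ and $i>j$. Call them $Z_j^-$, $Z_j^0$ and $Z_j^+$. Conditioning on $\mathcal F_{j-1}$ for the first part, and on $\mathcal F_j$ for the last, we find

$$E|x_j'|(Z_j^-)^2\le Kp\cdot2Ks^2,\qquad E|x_j'|(Z_j^0)^2\le4p\mu^2,\qquad E|x_j'|(Z_j^+)^2\le p\cdot2Ks^2 .$$

Hence $E\sum_j|x_j'|Z_j^2=o(k)$.

Fix $\zeta>0$ and let $S=\{j:x_j\ne0,\ |Z_j|>\zeta\}$. Then $E|S|\le\beta k+o(k)\le2\beta k$. Restricting $x$ to $S$ gives another strategy, so

$$E\|\delta_S\|_1\le\omega(2\beta).\tag{4.3}$$

### 4.3. Completion of the proof

Since $|r_j|\le\min(\tau,|\delta_j|)$,

$$|\langle Z,r\rangle|\le\theta\|\delta_{I^c}\|_1+\zeta+\theta\|\delta_S\|_1+\tau\sum_j(|Z_j|-\theta)_+ .$$

Also $\|\delta_I\|_1=\langle x',\delta\rangle+\langle x'',\delta\rangle$. Combining (2.4) with (4.1)–(4.3), we get

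$$E\Delta\le\zeta+(1+\theta)\,\omega(2\beta)+o(1).$$

Let $A\to\infty$, then $K\to\infty$ and $\zeta\to0$. Lemma 3.2 gives $E\Delta\to0$. ∎

## 5. The upper bound

We prove Theorem 2 by exhibiting a perturbation. Put independent random signs on $I$, obtaining a vector $x$ with independent entries of variance $p$. Fix $0<\theta<\sqrt\gamma$. We will construct a null vector with

$$\|\delta_I-x_I\|_1=o_P(k),\qquad\|\delta_{I^c}\|_1\le(1+o_P(1))\,k/\theta.\tag{5.1}$$

This gives $R\ge\theta-o_P(1)$, which matches Theorem 1.

If $\theta>1$, it also gives $\langle x,\delta\rangle>\|\delta_{I^c}\|_1$ with probability tending to one. Then $-\delta$ is a descent direction at every vector with these signs. That inequality persists when the support is enlarged, so individual equivalence fails for fixed support sizes too.

### 5.1. Form of the perturbation

We represent $\Phi x$ a second time, using the columns most correlated with it. Let $u=Hx$. Here $H_{jj}=0$ and $H^2=(A-2)H+(A-1)\mathrm{Id}$. Thus $u_j$ is independent of $x_j$ and has variance $\sigma^2=p(A-1)$. Its correlation with $u_l$, for $l\ne j$, is

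$$\varrho_{jl}=\frac{A-2}{A-1}H_{jl}.$$

Choose $\theta<\theta'<\sqrt\gamma$. Let $f_0$ be a fixed smooth, odd, nondecreasing function that vanishes on $[-\theta,\theta]$ and equals $1$ on $[\theta',\infty)$. Let $N$ be centered normal with variance $\sigma^2$, and let $f$ be the multiple of $f_0$ with $E\,Nf(N)=p$.

Since $P(|N|>\theta')=A^{-\theta'^2/\gamma+o(1)}$, there is $0<c\le1/2$ such that

$$E|f(N)|\le p/\theta,\qquad\|f\|_\infty\le A^{-c},\qquad Ef(N)^2=O(pA^{-c}).$$

Put $v_j=f(u_j)$ and $\delta=(\mathrm{Id}-G/A)(x-v)$. Then $\Phi\delta=0$.

### 5.2. Derivation of the bound

Let $F$ have bounded fourth-order partial derivatives. Replace the $x_i$, one at a time, by centered normal variables of variance $p$. The first three moments agree, so Taylor's formula shows that $EF(u_j,u_l)$ changes by at most

$$Cp\sum_i(H_{ij}^4+H_{il}^4)=O(pA/n).\tag{5.2}$$

For normal pairs we use the Hermite expansion. As $f$ is odd, its terms beyond the linear one have degree at least three. Hence, for $j\ne l$,

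$$Ef(u_j)f(u_l)=\varrho_{jl}\,p^2/\sigma^2+O(p|H_{jl}|^3)+O(pA/n).$$

Multiply by $H_{jl}$ and sum, using $\sum_lH_{jl}^2=A-1$, condition (C2), and $\sum_l|H_{jl}|\le A\sqrt n$. After adding the diagonal terms we get

$$E\,v^TGv=k\big(1+O(A^{-c}+A^2/\sqrt n)\big).$$

Moreover $E\,x^TGx=k$, and

$$E\,x^TGv=\sum_jE\,u_jf(u_j)=k(1+O(A/n)).$$

Since $A\le n^{1/5}$, it follows that $E\|\Phi(x-v)\|_2^2=O(kA^{-c})$. Therefore

$$\|G(x-v)/A\|_1\le\sqrt n\,\|\Phi(x-v)\|_2=o_P(k).$$

The function $|f|$ is smooth and even. By (5.2), $E\|v\|_1\le(1+o(1))k/\theta$. For a normal pair with correlation $\varrho$, the covariance of the two values of $|f|$ is at most $\varrho^2Ef(N)^2$. With (5.2), this gives $\operatorname{Var}\|v\|_1=O(kA^2)=o(k^2)$.

Finally, $E\|v_I\|_1=pE\|v\|_1=o(k)$, because $u_j$ is independent of $x_j$. This proves (5.1) and Theorem 2. ∎

## 6. Universality

Theorem 1 holds for every deterministic sequence obeying (C1)–(C3). By conditioning on the matrix, it also holds for ensembles that obey them with probability tending to one.

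### 6.1. Uniform spherical and random signs ensembles

Suppose that $A\to\infty$ and $n/\log^7m\to\infty$. Given column $j$, the variables $\sqrt nH_{ij}$, $i\ne j$, are independent and uniformly sub-Gaussian, with variance one. A union bound gives $\mu=O_P(\sqrt{\log m/n})$, and hence (C3).

By a fourth-moment bound, the averages of their squares and of their fourth powers deviate from their means by $\varepsilon$ with probability $O(\varepsilon^{-4}m^{-2})$. A union bound over $j$ gives (C1) and (C2). So Theorem 1 applies to both ensembles.

### 6.2. Partial Hadamard and partial Fourier ensembles

We turn to Theorem 3. By Hoeffding's inequality, the column norms are uniformly $(1+o_P(1))\sqrt{n/m}$. Normalizing them changes $R$ only by a factor $1+o_P(1)$.

We may also sample with replacement. The null space shrinks when rows are added. Moreover, $n$ independent draws contain at most $n$ distinct rows, while $(1+\varepsilon)n$ draws contain at least $n$ with probability tending to one.

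Accordingly, let $a$ be $\sqrt m$ times a uniformly random row of $U$. Then

$$Eaa^T=\mathrm{Id},\qquad\|a\|_2^2=m,\qquad\|a\|_\infty\le b.$$

Let $\Phi$ have rows $a^{(1)}/\sqrt n,\dots,a^{(n)}/\sqrt n$, where the $a^{(l)}$ are independent copies of $a$.

*Condition (C3).* Hoeffding's inequality gives $\mu=O_P(\sqrt{\log m/n})=o_P(\log^{-3}m)$.

*Condition (C1).* Let $N_0$ count the ordered pairs of different draws that select the same row. Orthogonality of distinct rows gives, for all $j$,

$$\sum_iG_{ij}^2\le A(G_{jj}+b^2N_0/n).$$

Since $EN_0\le n^2/m=o(n)$, condition (C1) follows.

*Condition (C2).* A related bound for fixed $A$ is [9, Proposition 3]. Let $W_j$ be the $\ell^4$ norm of column $j$ of $H$. Expanding fourth moments gives $EW_j^4\le Cm/n^2$.

Now $W_j$ is the supremum, over $\|z\|_{4/3}\le1$, of the empirical mean of $a_j\langle a,z\rangle-z_j$. These functions are centered, are bounded by $L=2b^2m^{1/4}$, and have variance at most $b^2$. For such a supremum, the Talagrand–Bousquet inequality [20] gives

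$$W_j\le2EW_j+C\big(b\sqrt{t/n}+Lt/n\big)$$

with probability at least $1-e^{-t}$. Take $t=2\log m$. With probability at least $1-1/m$, all the $W_j$ are $O(m^{1/4}/\sqrt n)$, which is (C2).

Theorem 1 now gives $R\le\sqrt\gamma+o_P(1)$. The Appendix establishes (5.1) throughout the stated range, which completes the proof of Theorem 3.

## 7. Conclusions

For real dictionaries with $m/n\to\infty$, three conditions on the Gram matrix guarantee local equivalence at random supports up to $(1-o(1))\,n/(2\log(m/n))$. For the tight frames of Theorem 2 and the ensembles of Theorem 3, this is where local and individual equivalence both break down. The logarithmic form predicted in [1] is therefore correct for these matrices, with constant $1/2$.

Our results are of first order in $A$. They do not locate the local breakdown point at a fixed ratio such as $A=2$, and they do not treat complex coefficients. They also need a random support, as the Kerdock example shows. The question of Candès and Romberg [21] about all signs on a *prescribed* support is not settled here.

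## Appendix

We prove (5.1) for the independent rows of Section 6.2. Let $x$ and $\theta$ be as in Section 5, and put $\kappa=\sqrt{\log m/k}$. The hypothesis on $n$ gives

$$\kappa\log^2A\to0,\qquad\log^2m=o(k^2/n).$$

*A typical sign vector.* With probability tending to one, $|I|\sim k$, every possible row obeys $|\langle a,x\rangle|\le Ck\kappa$, and

$$E_a\,a_ja_{j'}\langle a,x\rangle^2=k\big(1\{j=j'\}+O(\kappa)\big)\quad\text{for all }j,j'.\tag{A.1}$$

The first two assertions follow from Bernstein's inequality.

For the third, write the left side as $x^TQx$, where $Q=E\,a_ja_{j'}aa^T$. We have $\|Q\|\le b^2$ and $\operatorname{tr}Q=m1\{j=j'\}$. The $I\times I$ block of $Q$ has Frobenius norm at most $b^2\sqrt{|I|}$. Given $I$ with $|I|\le2k$, the Hanson–Wright inequality [22] puts $x^TQx$ within $Ck\kappa$ of $\sum_{i\in I}Q_{ii}$. Bernstein's inequality puts that sum within $Ck\kappa$ of $p\operatorname{tr}Q$. Each step fails with probability $O(m^{-3})$, so a union bound gives (A.1).

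Fix such an $x$ from now on.

*Exponential moments.* For $j\notin I$ put

$$w_j=\frac\theta k\sum_{l=1}^n\langle a^{(l)},x\rangle a^{(l)}_j,\qquad\Gamma=\exp\frac{\theta^2n}{2k}=A^{\theta^2/\gamma+o(1)}.$$

Let $w_j'$ be the same sum with the term $l=1$ omitted.

The summands are centered, since $x_j=0$, and they are $O(\kappa)$. A centered variable $X=O(\kappa)$ has $\log Ee^X=(1+O(\kappa))EX^2/2$. Hence (A.1) gives, for distinct $j,j'\notin I$ and $0\le\lambda,\lambda'\le2$,

$$E\exp(\lambda w_j'+\lambda'w_{j'}')=\Gamma^{\lambda^2+\lambda'^2}\big(1+O(\kappa\log A)\big).\tag{A.2}$$

*A capped exponential.* Choose $0<\varepsilon<1$ with $(1+2\varepsilon)\theta^2<\gamma$. Put

$$T=\Gamma^{2+2\varepsilon},\qquad g(w)=\frac{e^w}{1+e^w/T}.$$

Then $T/\Gamma\le A^{1-c}$ for some $c>0$, and direct differentiation shows

$$|g''|\le g'\le g\le\min(e^w,T),\qquad e^w-g'(w)\le2T^{-\varepsilon}e^{(1+\varepsilon)w}.$$

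Take fixed weights $0\le c_j\le b^2$ with $\sum_{j=1}^mc_j=m$. Let $\varphi$ be $g$ or $g'$, and set

$$Y=\frac1{m\Gamma}\sum_{j\notin I}c_j\varphi(w_j').$$

By (A.2),

$$EY\ge1-O\big(p+\kappa\log A+\Gamma^{-\varepsilon^2}\big),\qquad EY^2\le1+O\big(\kappa\log A+T/(m\Gamma)\big).$$

For the diagonal terms of the second moment we used $\varphi^2\le Te^w$. Thus, uniformly in the weights,

$$E(Y-1)^2=o(1/\log A).\tag{A.3}$$

*The perturbation.* Set $v_j=kg(w_j)/(\theta m\Gamma)$ off $I$, and $v=0$ on $I$. Shifting the argument of $g$ by $O(\kappa)$ changes its value by a factor $1+O(\kappa)$. So (A.3) gives $\|v\|_1=(1+o_P(1))k/\theta$.

Write $a=a^{(1)}$, which is independent of $w'$. Taylor expansion about $w'$ gives

$$\langle a,v\rangle=\frac k{\theta m\Gamma}\sum_{j\notin I}a_jg(w_j')+\frac{\langle a,x\rangle}{m\Gamma}\sum_{j\notin I}a_j^2g'(w_j')+O\Big(\frac{\log m}{m\Gamma}\sum_{j\notin I}g(w_j')\Big).$$

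We estimate the three terms in turn.

- Since $Eaa^T=\mathrm{Id}$, the first has mean square $O(k^2T/(m\Gamma))=o(k^2/n)$.
- Condition on $a$ and apply (A.3) with $c_j=a_j^2$. The second term differs from $\langle a,x\rangle$ by an error of mean square $o(k/\log A)=o(k^2/n)$.
- By (A.3), the third has mean square $O(\log^2m)=o(k^2/n)$.

By symmetry among the rows, $E\sum_l\langle a^{(l)},x-v\rangle^2=o(k^2)$.

Let $\Pi$ be the orthogonal projection onto the row space of $\Phi$. Distinct values of $a$ are orthogonal and have norm $\sqrt m$, so

$$\|\Pi(x-v)\|_1^2\le m\|\Pi(x-v)\|_2^2\le\sum_l\langle a^{(l)},x-v\rangle^2=o_P(k^2).$$

The null vector $\delta=(\mathrm{Id}-\Pi)(x-v)$ therefore obeys (5.1). ∎

## References

[1] Y. Tsaig, D.L. Donoho, Breakdown of equivalence between the minimal ℓ¹-norm solution and the sparsest solution, Signal Process. 86 (2006) 533–548.

[2] S. Chen, D.L. Donoho, M.A. Saunders, Atomic decomposition by basis pursuit, SIAM J. Sci. Comput. 20 (1999) 33–61.

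[3] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[4] D.L. Donoho, J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Amer. Math. Soc. 22 (2009) 1–53.

[5] M. Stojnic, Various thresholds for ℓ₁-optimization in compressed sensing, arXiv:0907.3666.

[6] E.J. Candès, J. Romberg, T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, IEEE Trans. Inform. Theory 52 (2006) 489–509.

[7] J.A. Tropp, On the conditioning of random subdictionaries, Appl. Comput. Harmon. Anal. 25 (2008) 1–24.

[8] H. Monajemi, S. Jafarpour, M. Gavish, Stat 330/CME 362 Collaboration, D.L. Donoho, Deterministic matrices matching the compressed sensing phase transitions of Gaussian random matrices, Proc. Natl. Acad. Sci. USA 110 (2013) 1181–1186.

[9] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, W. Liu, A projection criterion for Gaussian phase transitions in basis pursuit, arXiv:2612.44452.

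[10] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, W. Liu, A linear sparsity guarantee on random supports for subsampled unitary matrices, arXiv:2612.01557.

[11] W. Burstein, A. Iosevich, B. Krause, Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568.

[12] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, S. Rao, An improved lower bound for sparse reconstruction from subsampled Walsh matrices, Discrete Anal. (2023).

[13] S. Chrétien, Z.W.O. Ho, Small coherence implies the weak null space property, arXiv:1606.09193.

[14] A.R. Calderbank, P.J. Cameron, W.M. Kantor, J.J. Seidel, Z₄-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets, Proc. London Math. Soc. 75 (1997) 436–480.

[15] J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. H. Poincaré Probab. Statist. 49 (2013) 885–899.

[16] D. Russo, J. Zou, How much does your data exploration overfit? Controlling bias via information usage, IEEE Trans. Inform. Theory 66 (2020) 302–323.

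[17] D.A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975) 100–118.

[18] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[19] I. Haviv, O. Regev, The restricted isometry property of subsampled Fourier matrices, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2169, Springer, 2017.

[20] O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, C. R. Math. Acad. Sci. Paris 334 (2002) 495–500.

[21] E.J. Candès, J. Romberg, Sparsity and incoherence in compressive sampling, Inverse Problems 23 (2007) 969–985.

[22] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, Electron. Commun. Probab. 18 (2013), no. 82.
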